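# Best-Sequence Learning versus Self-Directed Learning: Rounds of Adaptivity for Halfspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** A learner that has to predict the labels of $n$ given instances may fix their order in advance, as in the *best-sequence* model (Ben-David, Kushilevitz & Mansour, 1997), or choose each instance after seeing the earlier labels, as in the *self-directed* model (Goldman & Sloan, 1994). We study the models in between, where the learner may draw up an order at most $r$ times.

We determine the tradeoff between rounds and mistakes for halfspaces in dimension $d\ge3$ on $n$ random points of the sphere. For every $d$ and $r$, and all large $n$, the optimal number of mistakes is $\Theta(d\log n)\cdot e^{-\Theta(r/d)}$, with absolute constants. In particular, $d$ rounds save only a constant factor over an order chosen by an adversary. We also show that $\Theta(d\log\log n)$ rounds are necessary and sufficient for the exponential saving known for self-directed learners. The lower bound holds for randomized learners and a random target. The upper bound holds for a deterministic learner and every target.

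**Keywords:** Mistake-Bound, Self-Directed Learning, Adaptivity, Halfspaces

## 1. Introduction

In the *mistake-bound* model (Littlestone, 1988), a learner predicts the labels of instances one at a time and pays for each wrong prediction. When the set of $n$ instances is known beforehand, it matters who decides their order. Ben-David, Kushilevitz and Mansour (1997) compared four possibilities. In two of them an adversary picks the order, and either hides it (the *on-line* model) or announces it (the *worst-sequence* model). In the other two the order belongs to the learner:

- In the *best-sequence* model, it commits to an order before seeing any label.
- In the *self-directed* model (Goldman, Rivest & Schapire, 1993, Goldman & Sloan, 1994), it may change the order after every label.

The optimal mistake bounds satisfy
$$M_{\text{on-line}}\ge M_{\text{worst}}\ge M_{\text{best}}\ge M_{\text{sd}},$$
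and Ben-David et al. proved that the two ends differ by a factor of $O(\log n)$. The first gap is now known to be at most quadratic, and sometimes that large (Chase, Hanneke, Moran & Shafer, 2025). The last gap measures what the learner gains from adaptivity. Ben-David et al. showed that it can reach order $\log n$, using a class in which a single label tells the learner which of two orders to follow. Devulapalli and Hanneke (2024) gave a stronger form of this separation for multiclass problems.

In the example of Ben-David et al., one change of plan captures the whole gain. How much adaptivity is needed in a natural problem? Let $M_r$ be the optimal mistake bound of a learner that works in at most $r$ *rounds*. Within a round the order is fixed, but the predictions, and the decision when to end the round, may depend on all labels seen so far. Then $M_1=M_{\text{best}}$, and $M_r=M_{\text{sd}}$ for large $r$.

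We answer the question for halfspaces through the origin of $\mathbb R^d$, on $n$ uniformly random points of the sphere. For $d=2$ the learner walks around the circle and makes $O(1)$ mistakes. For general $d$, Diakonikolas, Kontonis, Tzamos and Zarifis (2023) showed that a random order costs $\Omega(d\log n)$ mistakes, and gave a self-directed learner that makes $O(d\log\log n)$. Their learner sorts the instances again after every mistake. We prove that, for $d\ge3$ and $L=d\log n$, with high probability every $r$ satisfies
$$c\,d\,e^{-Cr/d}\log n-Crd\log L\ \le\ M_r\ \le\ C\,d\,e^{-r/4d}\log n+Cd\log L ,$$
where $c,C>0$ are absolute constants. For large $n$, this has three consequences:

- A learner with $d$ rounds is within a constant factor of one that has no control over the order.
- Reducing the number of mistakes by a large factor $k$ takes $\Theta(d\log k)$ rounds.
- Reaching even $\sqrt{\log n}$ mistakes takes $\Theta(d\log\log n)$ rounds. Up to a constant factor, a learner with $O(d\log\log n)$ mistakes needs one round per mistake.

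Our contribution is the lower bound. We know of no earlier lower bound in terms of the number of rounds. The upper bound uses the algorithm of Diakonikolas et al., with an analysis made uniform over the targets.

To see the idea, view each instance as a hyperplane in the space of targets. A learner profits from its order by sweeping: the hyperplanes approach the target from a known side, so a single mistake reveals many bits. Suppose that $N$ labels are in doubt when a plan is made, so that about $d\log N$ bits are missing. We show that a sweep cannot remain accurate after the target has been located $N^{O(1/d)}$ times more precisely. From then on, each bit costs $\Omega(1)$ mistakes. A plan therefore buys only an $O(1/d)$ fraction of the missing bits.

Several tools are borrowed. We give the learner Gaussian hints, in the manner of stochastic localization (Eldan, 2013). Their shape follows an on-line form of $\ell_1$ Lewis weights (Cohen & Peng, 2015, Woodruff & Yasuda, 2023). We also use Maurey's sampling method (Pisier, 1981) and second-moment estimates like those in the theory of projections (Kaufman, 1968).

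Section 2 defines the model. Section 3 isolates the properties of random instances that we need. Section 4 bounds what can be done within one round, and Section 5 derives the tradeoff.

## 2. The Model

### 2.1. Basic Definitions

Let $S$ be a set of $n$ instances and $\mathcal C$ a concept class, both known to the learner. In a *trial*, the learner takes a new instance of $S$, predicts its label, and is told the label given by the target concept. Learning ends when $S$ is exhausted.

At the start of a *round* the learner chooses a *plan*, which is an ordering of all the remaining instances. It takes instances in this order, and after any trial it may start a new round. We regard learners as defined on all sequences of labels, realizable or not, and we ignore running time. Let $M_r(S,\mathcal C)$ be the least worst-case number of mistakes of a deterministic learner with at most $r$ rounds.

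LEMMA 1 *$M_1=M_{\text{best}}$, and $M_r=M_{\text{sd}}$ for every $r>M_{\text{sd}}$.*

**Proof:** The first statement is the definition, and clearly $M_r\ge M_{\text{sd}}$. Given a self-directed learner, use as a plan the order it would follow if all its predictions were right. Start a new round after each mistake. ■

### 2.2. Halfspaces

From now on $d,n\ge3$, logarithms are natural, and $L=d\log n$. The set $S$ consists of $n$ independent uniform points of the unit sphere in $\mathbb R^d$. A target is a unit vector $u$. It gives $s$ the label 1 if $\langle u,s\rangle>0$ and the label 0 otherwise. We call $|\langle u,s\rangle|$ the *margin* of $s$.

Write $M_r(S)$ for the mistake bound of this class. Write $\overline M_r(S)$ for the infimum of the expected number of mistakes, for a uniform target, over randomized learners whose expected number of rounds is at most $r$. Thus $\overline M_r(S)\le M_r(S)$.

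On any $k$ instances, in any order, the Halving algorithm makes at most $d\log_2(k+1)$ mistakes (Littlestone, 1988, Sauer, 1972).

The letters $c,C$ denote positive absolute constants that may change from line to line. We write $\varphi_\sigma$ for the density of $N(0,\sigma^2)$, $\omega(x,y)$ for the sine of the angle between $x$ and $y$, and $\|x\|_\Sigma=(x^T\Sigma x)^{1/2}$.

## 3. Generic Sequences

In this section and the next, $\Lambda\ge d^{10}$ is an integer larger than a suitable absolute constant. We fix the following scales, with no attempt to economize:
$$K=\Lambda^{100},\quad R=K^{-60},\quad \zeta=K^{-62},\quad \gamma=K^{-200},\quad \eta=K^{-3000},$$
$$\delta=\eta^4,\quad m=\eta^{-100},\quad \lambda=m/K^2,\quad \ell=K^{16}/m .$$

### 3.1. Random Sequences Are Generic

For a set $Y$ of vectors, let $\widehat Y(\xi)=\sum_{x\in Y}e^{\mathrm i\langle\xi,x\rangle}$. A sequence of at most $e^\Lambda$ vectors in $\mathbb R^d$, with norms in $[1,K]$, is *generic* if every set $Y$ of at most $m$ of its elements satisfies:

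- **(G1)** For $t\ge1/m$, at most $(Kmt)^2$ ordered pairs of distinct elements of $Y$ have $\omega\le t$.
- **(G2)** For $T\ge m^{0.9}$, the set $\{\xi:|\xi|\le m,\ |\widehat Y(\xi)|\ge T\}$ can be covered by at most $K^dm|Y|/T^2$ unit balls.

Neither condition depends on the order.

LEMMA 2 *Let $\Lambda\ge L^{10}$. Consider $n$ independent, identically distributed experiments, each yielding either nothing or a vector with norm in $[1,\Lambda]$. Suppose that the expected number of vectors in any set $E$ is at most $m\Lambda^{2d}\operatorname{vol}(E)$. Then the resulting sequence is generic with probability at least $1-e^{-\Lambda/2}$.*

**Proof:** Condition (G1) is trivial for $t\ge1/K$. Fix $t\in[1/m,2/K]$, and call two vectors neighbors if $\omega\le t$. The expected number of vectors is at most $N=m\Lambda^{4d}$. The neighbors of a given vector lie in a cylinder of volume at most $(2\Lambda)^dt^{d-1}$, so their expected number is at most $\mu=Nt^{d-1}$. Since $d\ge3$,
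$$N\mu\le m^2(\Lambda^{12}t)^{d-1}\le \Lambda^{24}m^2t^2 .$$

The probability of having $k$ vectors, $k$ neighbors of a given vector, or $k$ disjoint pairs of neighbors is at most $a^k/k!$, with $a=N,\mu,N\mu$ respectively. This is at most $e^{-k}$ for $k\ge8a$. Hence, except with probability $(n+2)e^{-\Lambda}$, the size, the maximum degree and the matching number of the neighbor graph are each at most the corresponding $8a+\Lambda$.

If $\mu\ge1$, bound the number of ordered pairs by the size times the maximum degree. Otherwise bound it by four times the matching number times the maximum degree. In both cases we get at most $\Lambda^3(N\mu+1)\le2\Lambda^{27}m^2t^2$ pairs. Applying this to the values $t=2^j/m$ proves (G1).

For (G2), let $k=\lceil\sqrt m\rceil$, and consider the functions
$$f(x)=\Big(\frac1k\sum_{j=1}^k\cos(\langle\xi_j,x\rangle+a_j)-b\Big)_+ ,$$
where $b\ge0$, and $b$, the $a_j$ and the coordinates of the $\xi_j$ are multiples of $1/m$ in $[-2m,2m]$. There are at most $\exp(m^{0.6})$ such functions, and they take values in $[0,1]$. By the Chernoff bound, except with probability $\exp(-m^{0.6})$, the sum of each of them over our sequence satisfies
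$$\sum_x f(x)\le 2m\Lambda^{2d}\int_{|x|\le\Lambda}f\ +\ 2m^{0.6}. \tag{1}$$

Assume (1), and let $\xi_1,\dots,\xi_Q$ be a maximal 1-separated subset of the set in (G2), with $Q\ge1$. Put $\varepsilon=T/|Y|\in[m^{-0.1},1]$. For suitable phases $a_j$, the function $\psi(x)=Q^{-1}\sum_j\cos(\langle\xi_j,x\rangle+a_j)$ has $\sum_Y\psi\ge T$.

Average $k$ randomly chosen terms of $\psi$. At a given point, the result differs from $\psi$ by more than $\varepsilon/8$ with probability at most $2\exp(-m^{0.3}/128)$. The terms are $m$-Lipschitz, and the ball $|x|\le\Lambda$ has an $m^{-2}$-net of size $(3\Lambda m^2)^d$. After rounding the parameters, we obtain one of the functions $f$ with
$$\psi-3\varepsilon/4\ \le\ f\ \le\ (\psi-\varepsilon/4)_+\ \le\ \psi^2/\varepsilon$$
on that ball. Integrating against $e^{-|x|^2/2\Lambda^2}$, and using $Q\le(3m)^d\le e^{\Lambda^2/2}$, gives
$$\int_{|x|\le\Lambda}\psi^2\le \sqrt e\,(2\pi\Lambda^2)^{d/2}\big(Q^{-1}+e^{-\Lambda^2/2}\big)\le\Lambda^{2d}/Q .$$
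So (1) yields $T/4\le 2m\Lambda^{4d}/(\varepsilon Q)+2m^{0.6}$. Hence $Q\le16\Lambda^{4d}m|Y|/T^2$, which proves (G2). ■

### 3.2. Second Moments

LEMMA 3 *Let $w$ be a Gaussian vector with covariance at least $\sigma^2I$, where $\sigma\le1$. Let $x_1,x_2,\dots$ be at most $m$ elements of a generic sequence, and put $\omega_{ij}=\omega(x_i,x_j)$.*

*(a) If $D,D'$ are integrable functions on $\mathbb R$ and $\int D=0$, then*
$$\big|\mathbb E\,D(\langle w,x_i\rangle)D'(\langle w,x_j\rangle)\big|\le \frac{C}{(\sigma\omega_{ij})^3}\int|\mu D(\mu)|\,d\mu\int|D'| .$$

*(b) If each $f_i$ is a mixture of normal densities with standard deviations at least $1/m$, then for $1/m\le t\le1$,*
$$\sum_{i\ne j,\ \omega_{ij}\le t}\mathbb E\,f_i(\langle w,x_i\rangle)f_j(\langle w,x_j\rangle)\le C\sigma^{-2}K^2m^2t .$$

**Proof:** The Gram matrix $G$ of $x_i,x_j$ has determinant at least $\omega_{ij}^2$ and least eigenvalue at least $\omega_{ij}^2/2$. So the joint density $p$ of the two inner products is $C(\sigma\omega_{ij})^{-3}$-Lipschitz. Since $\int D=0$, we may replace $p(\mu,\mu')$ by $p(\mu,\mu')-p(0,\mu')$, and (a) follows.

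Each expectation in (b) is an average of values of normal densities with covariance at least $\sigma^2(G+m^{-2}I)$. It is therefore at most $\sigma^{-2}/\max(\omega_{ij},1/m)$. Sum over dyadic ranges of $\omega_{ij}$, using (G1). ■

## 4. The Cost of a Single Round

Fix a generic sequence $x_1,x_2,\dots$. A vector $w$ gives $x_i$ the label $y_i=\mathbf 1[\langle w,x_i\rangle>0]$. A *predictor* is a rule that guesses each label from the preceding ones. We draw $w$ in three independent steps:
$$z^\circ\sim N(0,(1-\zeta^2)I),\qquad z=z^\circ+N(0,\zeta^2I),\qquad w=z+N(0,\eta^2I).$$
Define
$$\kappa_i(z)=\mathbb E\big[\varphi_\delta(\langle w,x_i\rangle)\mid z\big].$$
This is the value at $\langle z,x_i\rangle$ of a centered normal density whose standard deviation lies between $\eta$ and $2\eta|x_i|$. The sum $\sum_{i\le t}\kappa_i(z)$ measures how densely the first $t$ hyperplanes pass near $z$. Let $\tau(z)$ be the first $t$ at which this sum reaches $\lambda$, or $\infty$ if there is none.

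The goal of this section is the following theorem. It says that many mistakes occur before any hyperplane comes very close to the target.

THEOREM 1 *Suppose that $\Pr[\tau(z)<\infty]\ge1/2$. Then, with probability at least $c$, any given predictor makes at least $cd\log K$ mistakes before it meets a vector with $|\langle w,x_i\rangle|<K/m$. This holds even if the predictor is told the sign of the last coordinate $w_d$.*

### 4.1. Ruling Out a Sharp Sweep

Call $z$ *crowded* if at least $m$ indices $i<\tau(z)$ have $|\langle z,x_i\rangle|\le R$. A sharp sweep would make most points crowded, since many hyperplanes would pass near $z$ before any reached it.

LEMMA 4 *The probability that $z$ is crowded is at most $C/K$.*

**Proof:** Let $J=K^5$, let $g\sim N(0,I)$ be independent of $z$, and put $z^{(j)}=z\cos(\pi j/J)+g\sin(\pi j/J)$. Since $\tau(-z)=\tau(z)$, the law of $(\tau(z^{(0)}),\dots,\tau(z^{(J-1)}))$ is invariant under cyclic shifts. Hence
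$$\Pr\big[\tau(z^{(j)})<\tau(z)\text{ for all }0<j<J\big]\le K^{-5}. \tag{2}$$
It suffices to show that, given any crowded $z$, the event in (2) has probability at least $cK^{-4}$.

Let $Y$ consist of $m$ indices witnessing that $z$ is crowded, and let $Z=\sum_{i\in Y}\varphi_R(\langle g,x_i\rangle)$. Then $\mathbb EZ\ge m/(3K)$, and $\mathbb EZ^2\le CK^2m^2$ by Lemma 3(b). By the Paley–Zygmund inequality, $Z\ge m/(6K)$ with probability at least $cK^{-4}$.

Fix $0<j<J$, and put $a=\sin(\pi j/J)\ge1/J$. For $i\in Y$ we have $a\kappa_i(z^{(j)})=f_i(\langle g,x_i\rangle)$, where $f_i$ is a normal density with mean in $[-RJ,RJ]$ and standard deviation in $[\eta,RJ]$. The function $D_i=f_i-\varphi_R$ satisfies $\int D_i=0$, $\int|D_i|\le2$ and $\int|\mu D_i|\le3RJ$. Use Lemma 3(b) for pairs with $\omega\le K^{-14}$, and Lemma 3(a) for the other pairs. This gives
$$\mathbb E\Big(a\sum_{i\in Y}\kappa_i(z^{(j)})-Z\Big)^2\le m\eta^{-2}+Cm^2K^{-12}+Cm^2K^{42}RJ\le Cm^2K^{-12}.$$
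By Chebyshev's inequality, the probability that this difference exceeds $m/(12K)$ in absolute value for some $j$ is at most $CK^{-5}$.

So, with probability at least $cK^{-4}$, all the sums $\sum_Y\kappa_i(z^{(j)})$ are at least $m/(12K)\ge\lambda$. In that case $\tau(z^{(j)})\le\max Y<\tau(z)$ for all $0<j<J$. ■

### 4.2. Smoothness at Small Scales

From now on, $Y$ is the subsequence formed by the first $m$ vectors with $|\langle z^\circ,x_i\rangle|\le R/2$, or by all of them if there are fewer. It depends only on $z^\circ$. We show that the density of its hyperplanes hardly changes between the scales $\eta$ and $\delta$. Define
$$U=\sup_{I,\,|e|=1}\Big|\sum_{i\in I}|\langle e,x_i\rangle|\big(\varphi_\delta(\langle w,x_i\rangle)-\kappa_i(z)\big)\Big|,\qquad V=\sum_{i\ne j\in Y,\ \omega_{ij}\le\gamma}G_iG_j,$$
where $I$ ranges over the intervals of $Y$, and $G_i=\mathbf 1[|\langle w,x_i\rangle|\le\ell]+\ell\varphi_\delta(\langle w,x_i\rangle)$.

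LEMMA 5 *$\mathbb EU\le mK^{-90}$ and $\mathbb EV\le K^{-40}$.*

**Proof:** We have $G_i\le C\ell(\varphi_\ell+\varphi_\delta)(\langle w,x_i\rangle)$. Lemma 3(b), applied given $z^\circ$, shows that $\mathbb EV\le C\ell^2\zeta^{-2}K^2m^2\gamma=CK^{-42}$.

Let $\tilde w$ be an independent copy of $w$ given $(z^\circ,z)$. By Jensen's inequality, replacing $\kappa_i(z)$ by $\varphi_\delta(\langle\tilde w,x_i\rangle)$ does not decrease $\mathbb EU$. On $[-K,K]$,
$$|t|=\frac K2-\frac{4K}{\pi^2}\sum_{k\text{ odd}}\frac{\cos(\pi kt/K)}{k^2}.$$
The absolute values of the coefficients sum to $K$. Keeping the terms with $k\le K^{200}$ causes an error of at most $K^{-199}$. Also, $\mathbb E[\varphi_\delta(\langle w,x_i\rangle)\mid z^\circ]\le1/\zeta$. Fourier inversion for $\varphi_\delta$ now gives
$$\mathbb EU\le 2mK^{-137}+K\int e^{-\alpha^2\delta^2/2}\ \mathbb E\sup_{I,\,|g|\le K^{200}}\big|\widehat I(\alpha w+g)-\widehat I(\alpha\tilde w+g)\big|\,d\alpha .$$
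The expectation in the integral is at most $2|\alpha|m\eta K$. So the range $|\alpha|\le K^{1000}$ contributes at most $2mK^{-998}$.

For larger $|\alpha|$, we bound that expectation by $2\,\mathbb EF(\alpha w)$, where $F(\xi)=\sup_{I,g}|\widehat I(\xi+g)|$. Every interval is a disjoint union of at most $K$ dyadic intervals, and the lengths of all dyadic intervals sum to at most $Km$. For $T\ge Km^{0.9}$, apply (G2) to each dyadic interval with threshold $T/K$. It follows that $\{|\xi|\le m/2: F(\xi)\ge T\}$ is covered by at most $K^{2d}m^2/T^2$ balls of radius $2K^{200}$.

Given $z^\circ$, the vector $\alpha w$ lies in any one of these balls with probability at most $(2K^{200}/(\zeta|\alpha|))^d$. Since $d\ge3$,
$$\Pr\big[F(\alpha w)\ge T,\ |\alpha w|\le m/2\big]\le (m/T)^2\big(K^{265}/|\alpha|\big)^3 .$$
Integrate over $T$, and use $F\le m$ and Markov's inequality on the event $|\alpha w|>m/2$. We get
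$$\mathbb EF(\alpha w)\le Km^{0.9}+2m\big(K^{265}/|\alpha|\big)^{3/2}+8d\alpha^2/m .$$
Thus the range $|\alpha|>K^{1000}$ contributes at most $CK\big(Km^{0.9}/\delta+mK^{-102}+d/(m\delta^3)\big)$. As $\delta=m^{-0.04}$, the lemma follows. ■

Call the pair $(z^\circ,z)$ *good* if $|z-z^\circ|\le\zeta K/4$, $\tau(z)<\infty$, $z$ is not crowded, and
$$\mathbb E[U\mid z^\circ,z]\le mK^{-70},\qquad \mathbb E[V\mid z^\circ,z]\le K^{-20}. \tag{3}$$
Under the hypothesis of Theorem 1, Lemmas 4 and 5 show that the pair is good with probability at least $1/3$.

For a good pair, call $x_i$ *active* if $i\le\tau(z)$ and $|\langle z^\circ,x_i\rangle|\le R/2$. We have $|\langle z-z^\circ,x_i\rangle|\le R/4$ for all $i$. Since $z$ is not crowded, there are at most $m$ active vectors, so they form a prefix of $Y$. Every other $i\le\tau(z)$ has $|\langle z,x_i\rangle|\ge R/4$, and hence $\kappa_i(z)\le e^{-K}$. Therefore
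$$\lambda/2\ \le\sum_{i\text{ active}}\kappa_i(z)\ \le\ 2\lambda. \tag{4}$$

### 4.3. Counting Mistakes Using Hints

Throughout this subsection we condition on a good pair, so that $w\sim N(z,\eta^2I)$. We renumber the active vectors as $x_1,\dots,x_k$ and write $\kappa_i=\kappa_i(z)$.

We shall give the predictor hints. They are precise enough to leave few labels in doubt, yet weak enough that a constant fraction of the information must come from the labels.

Let $A$ be a large absolute constant, chosen in Lemma 8. Until then, $c$ and $C$ do not depend on $A$, and we assume $K\ge A\ge1$. Put $\sigma=K^{14}/m$ and $P_0=\sigma^{-2}I$. We define matrices $P_t$ and $\Sigma_t=P_t^{-1}$, dividing time into *epochs* as we go. If $\Sigma_*$ is the value of $\Sigma$ at the start of the current epoch, let
$$\ell_t=\|x_t\|_{\Sigma_*},\qquad q_t=\kappa_t\ell_t/A,\qquad P_t=P_{t-1}+q_t\,x_tx_t^T/\ell_t^2 .$$
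An epoch ends as soon as its numbers $q_t$ sum to at least $1/2$. Let $\Delta=\sum_tq_t$.

LEMMA 6 *There are at most $K^{14}$ epochs, $\|P_k\|\le m^2$, and*
$$\log\det(\sigma^2P_k)\ \ge\ \Delta/4\ \ge\ cd\log K .$$

**Proof:** We have $\ell_t\le\sigma K\le\ell$ and $q_t\le\ell/\eta\le1/2$. By (4), $\Delta\le2K^{13}$, which bounds the number of epochs. From $\ell_t\ge|x_t|\,\|P_k\|^{-1/2}$ we get $\|P_k\|\le\sigma^{-2}+2\lambda K\|P_k\|^{1/2}$, so $\|P_k\|\le m^2$.

Since $x_tx_t^T\preceq\ell_t^2\Sigma_*^{-1}$, the matrix $P_t$ at most doubles during an epoch. So the ratio $\det P_t/\det P_{t-1}=1+q_t\|x_t\|^2_{\Sigma_{t-1}}/\ell_t^2$ lies between $1+q_t/2$ and $1+q_t$. Hence
$$\Delta/4\le\log\det(\sigma^2P_k)\le\Delta .$$

Let $\Gamma=\sum_i\kappa_ix_ix_i^T$. Then $\sigma^2P_k\succeq I+K^{13}\Gamma/(Am)$. It remains to find $cd$ eigenvalues of $\Gamma$ that are at least $mK^{-11}$. If $d<10^5$, one eigenvalue suffices, and $\operatorname{tr}\Gamma\ge\lambda/2$ provides it.

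Otherwise, let $E$ be spanned by the top $\lfloor d/2\rfloor$ eigenvectors, and let $Y'$ be the set of active vectors within distance $K^{-4}$ of $E$. Then $|\widehat{Y'}|\ge|Y'|/2$ on the ball of radius $K^4$ in $E^\perp$. Covering this ball takes at least $K^{2d}$ unit balls. If $|Y'|\ge2m^{0.9}$, then (G2) covers it with at most $2K^dm^{0.1}<K^{2d}$, a contradiction.

So $Y'$ contributes at most $2m^{0.9}/\eta\le\lambda/4$ to (4). The remaining eigenvalues of $\Gamma$ sum to $\sum_i\kappa_i\operatorname{dist}(x_i,E)^2\ge\lambda K^{-8}/4$. The largest of them is at least $mK^{-11}$, and therefore so are the top $\lfloor d/2\rfloor$. ■

The first hint $o_0$ is $w$ plus spherical Gaussian noise, chosen so that $w$ has covariance $\Sigma_0$ given $o_0$. For $t\ge1$, the hint $o_t$ is $\langle w,x_t\rangle+N(0,\ell_t^2/q_t)$. All the noises are independent. Given $o_0,\dots,o_t$, the law of $w$ is $N(h_t,\Sigma_t)$, where $h_t\sim N(z,\eta^2I-\Sigma_t)$ is independent of $w-h_t$.

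Let $p$ be the density of $\langle h_t,x_i\rangle$ or of $\langle w,x_i\rangle$. It is $\eta^{-2}$-Lipschitz, and $\kappa_i$ is its average under a centered normal law of standard deviation at most $2\delta$. Thus
$$p(\mu)\le\kappa_i+(|\mu|+2\delta)/\eta^2. \tag{5}$$
For $t\ge i-1$, let $\pi_{i,t}$ be the probability, given $o_0,\dots,o_t$, that $y_i\ne\mathbf 1[\langle h_t,x_i\rangle>0]$. Since $\|x_i\|_{\Sigma_t}\le\ell_i$, we have $\pi_{i,t}\le\exp(-\langle h_t,x_i\rangle^2/2\ell_i^2)$. By (5),
$$\mathbb E\,\pi_{i,t}\le\mathbb E\sqrt{\pi_{i,t}}\le C\ell_i\kappa_i+C\ell\delta/\eta^2\le CAq_i+\frac1{Km}. \tag{6}$$

Let $\mathcal F_t$ consist of $o_0,\dots,o_t$ and $y_1,\dots,y_t$. The next lemma shows that the hints add little to what is already known.

LEMMA 7 *$\displaystyle\sum_t \frac{q_t}{\ell_t^2}\,\mathbb E\operatorname{Var}\big(\langle w,x_t\rangle\mid\mathcal F_{t-1}\big)\le CA^{-1/4}\Delta+CAd$.*

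**Proof:** Fix $t$. Put $h=h_{t-1}$, $v=w-h$ and $g=\Sigma_{t-1}x_t/\ell_t$. For $i<t$, put $\alpha_i=\langle g,x_i\rangle/(A\ell_i)$. Since $g^TP_{t-1}g\le1$, we have
$$|g|\le\sigma,\qquad|\alpha_i|\le1,\qquad \sum_{i<t}\alpha_i^2Aq_i\le1/A. \tag{7}$$
We estimate
$$W=\langle v,x_t\rangle/\ell_t=g^TP_{t-1}v=g^TP_0v+\sum_{i<t}\alpha_i\kappa_i\langle v,x_i\rangle$$
by $W^*=\sum_{i<t}\alpha_ib_i$, where $b_i=y_i-\mathbf 1[\langle h,x_i\rangle>0]$. This estimate is determined by $\mathcal F_{t-1}$. Its error is
$$W^*-W=-g^TP_0v+\sum_{i<t}\alpha_iD_i+g^TBv,$$
where
$$D_i=b_i-\langle v,x_i\rangle\varphi_\delta(\langle w,x_i\rangle),\qquad B=\sum_{i<t}\frac{x_ix_i^T}{A\ell_i}\big(\varphi_\delta(\langle w,x_i\rangle)-\kappa_i\big).$$
All three terms are at most $m^C(1+|v|/\sigma)$ in absolute value, and $\Pr[|v|>\sigma K]\le e^{-K}$. At a cost of $1/K$ in $\mathbb E|W^*-W|$, we may therefore restrict all expectations to the event $|v|\le\sigma K$. On this event $|\langle v,x_i\rangle|\le\ell$.

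*The first term.* Its expected absolute value is at most $\beta_t=|g|/\sigma$. By the Sherman–Morrison formula, $\Sigma_{t-1}-\Sigma_t\succeq q_tgg^T/2$. Taking traces and summing gives
$$\sum_tq_t\beta_t^2\le2d. \tag{8}$$

*The second term.* We bound its second moment. By (6) and (7), the diagonal contributes at most
$$2\sum_i\alpha_i^2\,\mathbb E|b_i|+2m\ell^2/\delta^2\le C/A .$$
Since $|D_i|\le G_i$, the pairs with $\omega_{ij}\le\gamma$ contribute at most $K^{-20}$, by (3).

For the other pairs, condition on $v$. Then $w$ is Gaussian with covariance at least $\eta^2I/4$. With $a=\langle v,x_i\rangle$, the variable $D_i$ is the function $\mathbf 1[\mu>0]-\mathbf 1[\mu>a]-a\varphi_\delta(\mu)$ of $\mu=\langle w,x_i\rangle$. It satisfies $\int D_i=0$, $\int|D_i|\le2\ell$ and $\int|\mu D_i|\le2\ell\delta$. By Lemma 3(a), these pairs contribute at most
$$Cm^2\ell^2\delta/(\eta\gamma)^3=CK^{632}\eta\le1/K .$$

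*The third term.* For $\xi\sim N(0,I)$ and any $y\ne0$,
$$yy^T/|y|=\sqrt{\pi/2}\ \mathbb E\big[(\xi\xi^T-I)\,|\langle\xi,y\rangle|\big],$$
as one checks by taking $y$ along an axis. Within an epoch, apply this to $y=\Sigma_*^{1/2}x_i$. It expresses $x_ix_i^T/\ell_i$ as an average of the weights $|\langle e,x_i\rangle|$ that appear in $U$, with matrix coefficients that do not depend on $i$.

Since $\|\Sigma_*\|\le\sigma^2$ and $\|\Sigma_*^{-1}\|\le m^2$, each epoch contributes at most $Cm^2\sigma d^{3/2}U$ to $\|B\|$. Hence
$$|g^TBv|\le\sigma\cdot K^{14}\cdot Cm^2\sigma d^{3/2}U\cdot\sigma K\le K^{58}U/m .$$
By (3), this has expectation at most $K^{-12}$.

Altogether, $\mathbb E|W^*-W|\le\beta_t+CA^{-1/2}$. Let $W'$ be an independent copy of $W$ given $\mathcal F_{t-1}$, so that $\mathbb E|W-W'|\le2\,\mathbb E|W^*-W|$. Before conditioning on $\mathcal F_{t-1}$, each of $W,W'$ is centered normal with variance at most 1. Therefore
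$$2\,\mathbb E\operatorname{Var}(W\mid\mathcal F_{t-1})=\mathbb E(W-W')^2\le\big(\mathbb E|W-W'|\ \mathbb E|W-W'|^3\big)^{1/2}\le C\big(\sqrt{\beta_t}+A^{-1/4}\big).$$
Finally, $\sqrt{\beta_t}\le A^{-1/4}+A\beta_t^2$. Multiply by $q_t$, sum over $t$, and use (8). ■

LEMMA 8 *Every predictor makes at least $c_1d\log K$ expected mistakes on $x_1,\dots,x_k$, where $c_1>0$ is an absolute constant.*

**Proof:** Let $p_t$ be the probability of the less likely value of $y_t$ given $\mathcal F_{t-1}$. The expected number of mistakes is at least $\sum_t\mathbb Ep_t$.

By Lemma 6, the mutual information between $w$ and $o_1,\dots,o_k$, given $o_0$, is $\frac12\log\det(\sigma^2P_k)\ge\Delta/8$. Adding the labels can only increase it. An observation with Gaussian noise carries information at most half the ratio of signal variance to noise variance. So the chain rule gives
$$\frac\Delta8\le\sum_t\frac{q_t}{2\ell_t^2}\,\mathbb E\operatorname{Var}\big(\langle w,x_t\rangle\mid\mathcal F_{t-1}\big)+\sum_tH(y_t\mid\mathcal F_{t-1}).$$
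Choose $A$ large, and then $\Lambda$ large. By Lemmas 6 and 7, the first sum is at most $\Delta/16$.

The binary entropy of $p\le1/2$ is at most $Cp^{3/4}$. By the Cauchy–Schwarz inequality,
$$c\Delta^2\le\Big(\sum_t\mathbb Ep_t^{3/4}\Big)^2\le\sum_t\mathbb Ep_t\cdot\sum_t\mathbb E\sqrt{p_t}.$$
Jensen's inequality gives $\mathbb E\sqrt{p_t}\le\mathbb E\sqrt{\pi_{t,t-1}}$, so by (6) the last sum is at most $CA\Delta+1$. Hence $\sum_t\mathbb Ep_t\ge c\Delta/A$, and Lemma 6 completes the proof. ■

**Proof of Theorem 1:** Fix a good pair. From the given predictor we obtain one for the active vectors, by supplying the sign of $z_d$ and, for the inactive vectors up to $\tau(z)$, their labels under $z^\circ$.

Let $j=\lceil c_1d\log K/3\rceil$. Modify this predictor so that it switches to Halving after its $j$th mistake. It then makes at most $Cd\log K$ further mistakes. By Lemma 8,
$$c_1d\log K\le j+Cd\log K\cdot\Pr[\text{at least }j\text{ mistakes}],$$
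so this probability is at least $c$. By (4) and (5), the probability that some active vector has $|\langle w,x_i\rangle|<K/m$ is at most $5/K$.

The pair is good with probability at least $1/3$. Except with overall probability $1/K$, we have $|w-z|\le\eta K$, and $w_d$ has the sign of $z_d$. In that case all the information we supplied was correct, and the inactive vectors up to $\tau(z)$ have $|\langle w,x_i\rangle|\ge R/5$. The theorem follows. ■

## 5. Rounds vs. Mistakes

We now return to the random set $S$. Section 5.1 gives the upper bound. Section 5.2 applies Theorem 1 at a succession of scales to obtain the lower bound.

### 5.1. A Simple Algorithm

The following algorithm, and the estimate behind it, are essentially those of Diakonikolas et al. (2023). Its update rule is the one used by Dunagan and Vempala (2004).

THEOREM 2 *With probability at least $1-n^{-2}$, for all $r\ge1$,*
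$$M_r(S)\le Cd\,e^{-r/4d}\log n+Cd\log L .$$

**Proof:** We use the relative deviation bounds of Vapnik and Chervonenkis (1974) in the following form. For a family of VC dimension $O(d)$ and $k\le n$ independent samples, with probability at least $1-n^{-3}$, every member of measure $\mu$ contains between $\mu k/2-CL$ and $2\mu k+CL$ samples. We apply this to intersections of two affine halfspaces, both for $S$ and for its first $C'L$ points, where $C'$ is a large constant. If $n\le C'L$ or $r\le2$, Halving already proves the theorem.

In the first round, run Halving on the first $C'L$ points, and pick a unit vector $h$ consistent with their labels. Let $\theta$ be the angle between $h$ and the target $u$. The wedge $\{\langle h,s\rangle>0\ge\langle u,s\rangle\}$ has measure $\theta/2\pi$, so $\theta\le\pi/4$.

A *step* goes through $S$ in decreasing order of $|\langle h,s\rangle|$. It predicts according to $h$, and looks up the labels that are already known. At the first $s$ on which $h$ is wrong, it stops and replaces $h$ by the normalization of $h-\langle h,s\rangle s$. A step costs at most one round and one mistake. Before normalization, the update does not decrease $\langle h,u\rangle$, and it reduces $|h|^2$ to $1-\langle h,s\rangle^2$. So the new angle satisfies
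$$\tan^2\theta'\le\big(\sin^2\theta-\langle h,s\rangle^2\big)/\cos^2\theta. \tag{9}$$

Let $N=n\tan\theta$, suppose that $N>1$, and put $y=N^{-1/d}$. Project a uniform point $s$ onto the plane of $h$ and $u$. The squared length of the projection is at least $1-y$ with probability $y^{(d-2)/2}$. Independently, its angle $\psi$ from the boundary of $h$ is uniform, and the wedge is $0<\psi\le\theta$.

If the squared length is at least $1-y$ and $(1+\sqrt y)^{-1/2}\le\psi/\theta\le1$, then concavity of the sine gives $\langle h,s\rangle^2\ge(1-\sqrt y)\sin^2\theta$. The part of the wedge where this inequality holds therefore has measure at least
$$y^{(d-2)/2}\cdot\frac{\theta}{2\pi}\cdot\frac{\sqrt y}4\ \ge\ \frac{\sqrt N}{32n}.$$
If $N\ge CL^2$, it contains a point of $S$. By (9), the step then replaces $N$ by at most $N^{1-1/4d}$. No step increases $N$. So after $k$ steps $N\le N^*$, where $\log N^*=e^{-k/4d}\log n+C\log L$.

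In the last round, $h$ is right on all points with $|\langle h,s\rangle|>N^*/n$. There are at most $C\sqrt d\,N^*+CL$ other points, and we use Halving on them. Take $k=\min\{r-2,\lceil4d\log L\rceil\}$. ■

### 5.2. A General Lower Bound

Given $a>0$, the *phase* from $a$ to $a/m$ starts at the first trial whose instance has margin at most $a$. It ends just before the first trial with margin at most $a/m$, or when learning ends. The phase is *interrupted* if the learner starts a new round right after one of its trials.

LEMMA 9 *Let $\Lambda\ge L^{10}$, $K$ and $m$ be as in Section 3. Let $a\le1/d$ satisfy $m/K\le na\le m\Lambda^d$. With probability at least $1-n^{-3}$, the set $S$ has the following property, for an absolute constant $c_2>0$. For every randomized learner and a uniform target, with probability at least $c_2$, the phase from $a$ to $a/m$ is interrupted or contains at least $c_2d\log m$ mistakes.*

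**Proof:** We magnify a random neighborhood of the target. Put $\theta=a/\Lambda$, and choose a uniformly random orthonormal basis. In this basis, write $s=(s',s_d)$ with $s'\in\mathbb R^{d-1}$, and let
$$\nu=s'/|s'|,\qquad b=s_d/(\theta|s'|).$$
*Keep* $s$ if $|b|\le\Lambda/4$. Associate with each kept instance the vector $x=\rho\,(\nu,b)$, where $\rho$ is independent and uniform on $[1,2]$. Then $1\le|x|\le\Lambda$.

Independently, draw $z$ and $w=(w',w_d)$ as in Section 4. Let the target $u$ be the normalization of $(\theta w'/w_d,1)$ in the chosen basis. Since the basis is random, $u$ is uniform and independent of $S$.

Call $w$ *typical* if $|w|\le\Lambda^{1/3}$ and $|w_d|\ge\Lambda^{-1/3}$, and likewise for $z$. Each is typical except with probability $C\Lambda^{-1/3}$. We have
$$\langle u,s\rangle=\frac{\theta|s'|\,(\langle w'/w_d,\nu\rangle+b)}{\sqrt{1+\theta^2|w'/w_d|^2}}.$$
For typical $w$, we have $|w'/w_d|\le\Lambda/100$, and this formula gives:

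- An instance that is not kept has the label $\mathbf 1[b>0]$ and margin at least $a/6$.
- A kept instance has margin at most $a$, and $\langle u,s\rangle$ has the sign of $\langle w,x\rangle/w_d$. If $|\langle w,x\rangle|\ge K/m$, its margin is at least $\theta K/(4\Lambda m)>a/m$.

Next we check the hypotheses of Theorem 1. Given the basis, $\nu$ is uniform and independent of $b$. The density of $\theta b$ at $t$ is $c_d(1+t^2)^{-d/2}$, where $1/2\le c_d\le\sqrt d$. So on $[-\Lambda/4,\Lambda/4]$ the density of $b$ lies between $\theta/4$ and $\theta\sqrt d$. The density of $\rho\nu$ is at most $d^d$. The expected number of vectors per unit volume is thus at most $n\theta\sqrt d\,d^d\le m\Lambda^{2d}$, and Lemma 2 applies.

Fix a typical $z$. An instance is kept and has $|\langle z,x\rangle|\le\eta$ with probability at least $\theta\eta/(4\Lambda)$. Each such instance has $\kappa(z)\ge1/(10\eta\Lambda)$. By the Chernoff bound, except with probability $e^{-\Lambda}$, the sum of all the $\kappa_i(z)$ is at least $m/(80K\Lambda^3)\ge\lambda$.

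By Markov's inequality, except with probability $e^{-\Lambda/3}$, the kept vectors are generic and satisfy $\Pr_z[\tau(z)<\infty]\ge1/2$, in every order. By Markov's inequality again, for all sets $S$ outside an event of probability $\Lambda e^{-\Lambda/3}\le n^{-3}$, these conditions fail with conditional probability at most $1/\Lambda$. Fix such an $S$.

Now fix the learner's coins, together with a basis and numbers $\rho$ for which the conditions hold. Simulate the learner, answering with $\mathbf 1[b>0]$, until it is about to take its first kept instance. Its current plan orders all the kept instances, and this order does not depend on $w$.

Define a predictor for the corresponding sequence of vectors by continuing the simulation. It answers instances that are not kept as before, and it translates labels and predictions using the sign of $w_d$. If the learner starts a new round, the predictor guesses 0 from then on.

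By Theorem 1, with probability at least $c-C\Lambda^{-1/3}$, the vector $w$ is typical and the predictor makes at least $cd\log K$ mistakes before it meets a vector with $|\langle w,x\rangle|<K/m$. In that event, the simulation agrees with the real run until the current round ends. All real trials from the first kept instance up to the end of the round or the last of these mistakes, whichever comes first, belong to the phase. So the phase is interrupted or contains these mistakes. Since $\log m$ is a constant multiple of $\log K$, the lemma follows. ■

THEOREM 3 *With probability at least $1-n^{-2}$, for all $r\ge1$,*
$$M_r(S)\ \ge\ \overline M_r(S)\ \ge\ cd\,e^{-Cr/d}\log n-Crd\log L .$$

**Proof:** Let $C_0=3\cdot10^7$, so that $m=\Lambda^{C_0}$. Let $C_1\ge10$ be an absolute constant so large that every integer $\Lambda\ge L^{C_1}$ is admissible. Start with $N_0=n/d$. As long as $N_j\ge L^{C_0C_1}$, set
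$$\Lambda_j=\big\lceil\max\{L^{C_1},\,N_j^{1/(d+C_0)}\}\big\rceil,\qquad m_j=\Lambda_j^{C_0},\qquad N_{j+1}=N_j/m_j .$$
Then $2^{-C_0}m_j\le N_j\le m_j\Lambda_j^d$, so Lemma 9 applies to phase $j$, which runs from $N_j/n$ to $N_{j+1}/n$. There are at most $\log n$ phases, and they are disjoint. With probability at least $1-n^{-2}$, the set $S$ has the property in Lemma 9 for all of them.

Consider a learner whose expected number of rounds is at most $r$. The probabilities that the phases are interrupted sum to at most $r$. So at most $J=\lfloor2r/c_2\rfloor$ of these probabilities exceed $c_2/2$. Every other phase $j$ contains at least $(c_2^2/2)\,d\log m_j$ expected mistakes. The numbers $m_j$ do not increase, so the expected total is at least
$$cd\sum_{j\ge J}\log m_j\ \ge\ cd\,(\log N_J-C\log L).$$

By construction, $\log N_{j+1}\ge\frac d{d+C_0}\log N_j-C\log L$. Hence, whenever $N_j$ is defined,
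$$\log N_j\ge e^{-C_0j/d}\log n-C(j+1)\log L .$$
Taking $j=J$ proves the theorem. If the construction stops before reaching $N_J$, the same inequality at its last index shows that the claimed bound is negative, and there is nothing to prove. ■

COROLLARY 1 *With probability at least $1-1/n$, the following hold for both $M_r(S)$ and $\overline M_r(S)$. All implied constants are absolute.*

1. *If $1\le r\le\min\{d,\ c\log n/\log L\}$, the optimal number of mistakes is $\Theta(d\log n)$, as is $M_{\text{on-line}}$.*
2. *If $0<\varepsilon\le c$ and $n\ge n_0(d,\varepsilon)$, the least number of rounds that achieves $\varepsilon d\log n$ mistakes is $\Theta(d\log(1/\varepsilon))$.*
3. *If $n\ge n_0(d)$, then $\Omega(d\log\log n)$ rounds are needed to achieve $\sqrt{\log n}$ mistakes, and $O(d\log\log n)$ rounds suffice to achieve $O(d\log\log n)$ mistakes.*

**Proof:** Substitute the stated values of $r$ in Theorems 2 and 3. For the first part, also use $M_r\le M_{\text{on-line}}\le d\log_2(n+1)$. ■

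## 6. Discussion

For halfspaces on random instances, the passage from the best-sequence model to the self-directed model is gradual. Each additional $\Theta(d)$ rounds halve the coefficient of $\log n$, and no fixed number of rounds removes it. Allowing randomization, or averaging over the target, changes only the absolute constants in this statement.

The two bounds have different constants in the exponent, and those in the lower bound are very large. It would be interesting to find the exact rate of decay. Moreover, the bounds match in form only where the first term of Theorem 3 dominates the second. When $\log n$ is small compared with $d\log L$, we show that $\Omega(\log n/\log L)$ rounds are needed for a large saving, but we do not determine the whole tradeoff.
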